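\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Online Stacking: Faster Convergence for Single-Peaked Distributions and a Sharp Capacity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items with known departure times arrive one by one and must be placed at once in stacks of capacity $h$, never above an item that leaves earlier. The goal is to use few stacks. For $n$ i.i.d.\ storage intervals with an unknown bounded density, Olsen and Gross obtained the competitive ratio $1+O(h/\sqrt n)$ with high probability, which tends to $1$ if $h=o(\sqrt n)$. We improve both the rate and the range of $h$, each under an additional assumption. If the unknown density is also bounded away from zero and the expected load has a single nondegenerate peak, we obtain the ratio $1+O(h^2\log^{12}n/n)$, given only $n$ and $h$. For constant $h$, the number of surplus stacks thus drops from $O(\sqrt n)$ to a polylogarithm. If the density is continuous and bounded by $B$, and the algorithm is given $n$ and any diverging number of training items, we obtain the ratio $1+o(1)$ for all $h\ge3\sqrt{Bn}$, including unbounded stacks. We also prove two lower bounds. Without information on the density, the rate of Olsen and Gross is optimal as a uniform bound over bounded densities for $2\le h\le\sqrt n$, and their condition $h=o(\sqrt n)$ is necessary. For $h=\Theta(\sqrt n)$, some densities admit no asymptotically optimal online algorithm even when they are known.
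\end{abstract}

\section{Introduction}

Container terminals, steel yards and train depots keep items in LIFO stacks. An item that blocks an earlier departure has to be moved, so one would like to avoid blocking while occupying as few stacks as possible.

We study the online problem in the form used by Olsen and Gross~\cite{OG}: 1) Item $i$ arrives at a real time $x_i$ and reveals its departure time $y_i$. 2) It must be placed before any later item is seen, and it is never relocated. 3) It may only rest on items that depart later. 4) A stack holds at most $h$ items, and the cost is the largest number of stacks in use at one time. We write $\chi_h$ for the offline optimum and $\chi'_h$ for the cost of the online algorithm under discussion, and we call $\chi'_h/\chi_h$ the competitive ratio. The capacity may depend on the number $n$ of items and may be infinite. An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$.

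\subsection{Contribution}

Let $T=\{(x,y):0\le x\le y\le1\}$.

\begin{definition}
In the \textbf{unknown distribution model}~\cite{OG}, the pairs $(x_i,y_i)$ are i.i.d.\ with an unknown density $f\le B$ on $T$. The \textbf{load} at time $t$ is $\ell(t)=P(x_i\le t\le y_i)$. We call $f$ \textbf{single-peaked} if there are $\kappa,\tau\in(0,1)$ such that
$$\kappa\le f\le\frac1\kappa\ \mbox{ on }T\qquad\mbox{and}\qquad\kappa\le\frac{\ell'(t)}{\tau-t}\le\frac1\kappa\ \mbox{ for almost all }t\in[0,1]\enspace.$$
\end{definition}

The uniform distribution is single-peaked. So is the distribution obtained by drawing the two endpoints independently from any density $p$ on $[0,1]$ that lies between two positive constants, such as a truncated normal or exponential density. Indeed, $\ell'=2p(1-2F)$ in that case, where $F$ is the distribution function of $p$.

The main theorem of~\cite{OG} states that, in the unknown distribution model, their Algorithm B satisfies
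\begin{equation}\label{eq:old}
\chi'_h/\chi_h\le1+O(hn^{-1/2})\quad\mbox{whp}\enspace.
\end{equation}
For single-peaked densities, our main theorem squares the error term, up to a polylogarithmic factor.

\begin{theorem}\label{thm:rate}
There is a deterministic online algorithm, Algorithm C, that is given only $n$ and $h$ and satisfies, for every single-peaked density,
$$\chi'_h\le\chi_h+O\big(\min\{h\log^{12}n,\sqrt n\}\big)\quad\mbox{and}\quad\frac{\chi'_h}{\chi_h}\le1+O\Big(\frac{h^2\log^{12}n}{n}\Big)\quad\mbox{whp}\enspace.$$
It takes $O(\log n)$ amortized time per item.
\end{theorem}

Knowledge of $n$ can be dropped at the price of one more logarithm (see the end of Section~\ref{sec:C}). Our second theorem concerns large capacities, for which~(\ref{eq:old}) does not give convergence.

\begin{theorem}\label{thm:large}
There is a randomized online algorithm, Algorithm D, with the following property. Let $f\le B$ be continuous on $T$, and let $3\sqrt{Bn}\le h\le\infty$. If the algorithm is given $n$, $h$ and $m$ independent training items from $f$, where $m\to\infty$ arbitrarily slowly, then $\chi'_h/\chi_h\to1$ in probability. It takes $O(\log n)$ amortized time per item. Moreover, $\chi_\infty/\sqrt n$ converges in probability to a positive constant depending on $f$.
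\end{theorem}

Both theorems assume more than~(\ref{eq:old}) does. The third theorem limits what can be done otherwise. It covers randomized algorithms that know $n$ and $h$ and have unlimited running time.

\begin{theorem}\label{thm:lower}
\textup{(a)} There are absolute constants $B_0,\gamma>0$ such that, for any capacities $2\le h\le\infty$, there are continuous densities $f^0_n,f^1_n\le B_0$ with the following property. Under at least one of the two, any online algorithm that is not told which one is used has
$$\chi'_h/\chi_h\ge1+\gamma\min\{1,hn^{-1/2}\}$$
with probability at least $1/2-o(1)$. If $h=\Omega(\sqrt n)$, the two densities can be chosen independently of $n$.

\textup{(b)} For all $0<\alpha_1\le\alpha_2$ there are a continuous density $f$ and $\gamma'>0$ such that, for $\alpha_1\sqrt n\le h\le\alpha_2\sqrt n$, every online algorithm has $\chi'_h/\chi_h\ge1+\gamma'$ whp, even if it knows $f$.
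\end{theorem}

Together with~\cite{OG}, this settles in three regimes whether the ratio $1+o(1)$ can be achieved for all continuous densities:
\begin{center}
\begin{tabular}{l|ccc}
 & $h=o(\sqrt n)$ & $h=\Theta(\sqrt n)$ & $h/\sqrt n\to\infty$\\\hline
no information on $f$ & yes~\cite{OG} & no & no\\
training items, or $f$ known & yes~\cite{OG} & no & yes
\end{tabular}
\end{center}

\subsection{Related Work}

The closest work is~\cite{OG}, which extends an analysis of the uniform distribution~\cite{OG15} and has a journal version by Olsen, Andersen and Gross~\cite{OAG}. We quote the arXiv version. We know of no earlier improvement of the rate or the capacity range in~(\ref{eq:old}). Olsen has since studied oblivious rules for reducing conflicts~\cite{O21} and instances with few distinct arrival and departure times~\cite{O26}. Worst-case competitive ratios are treated by Demange et al.~\cite{DDL} and by Demange and Olsen~\cite{DO}. The coloring formulation is due to Avriel et al.~\cite{APS}.

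Several of our tools have predecessors. Merging adjacent value ranges over shrinking phases is used in stochastic online sorting~\cite{Hu,KPT}. Greedy insertion into slots appears in work on heapable sequences~\cite{BHMZ,IB}, and the optimality of best fit is familiar from up-right matching~\cite{KLM}. Estimating increasing subsequences in small rectangles along a curve follows Deuschel and Zeitouni~\cite{DZ}. Theorem~\ref{thm:lower}(a) is a random version of the classical four-vertex path example for online coloring. Theorem~\ref{thm:lower}(b) exploits the gap between offline and online selection of monotone subsequences found by Samuels and Steele~\cite{SS}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} collects terminology and probabilistic facts. Section~\ref{sec:alg} describes the two algorithms, and Section~\ref{sec:analysis} proves Theorems~\ref{thm:rate} and~\ref{thm:large}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

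\section{Preliminaries}\label{sec:prelim}

Throughout, $n$ is sufficiently large and $L=\ln n$. Implicit constants in the upper bounds may depend on $f$ but not on $h$.

\subsection{Connections to Graph Coloring}

We identify an item with the interval $[x,y]$ and with the point $(x,y)$. All endpoints are distinct almost surely. Two intervals \emph{overlap} if they intersect and neither contains the other. A stacking is a coloring in which overlapping intervals have different colors and no time lies in more than $h$ intervals of one color. By reusing empty stacks, an online algorithm can always make its number of colors equal to the largest number of simultaneously occupied stacks.

A \emph{chain} is a set of pairwise nested intervals, that is, a decreasing sequence of points. An \emph{antichain} is an increasing sequence of points. The size $c$ of a largest antichain is the least number of chains that cover the items. Let $g_t$ be the number of items present at time $t$, and let $\omega'=\max_tg_t$, so that $\chi_h\ge\omega'/h$.

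Algorithm B builds $c$ chains online by Patience Sorting and cuts each into pieces of $h$ items, in $O(\log n)$ time per item. At most one piece of each chain is partly filled at any time. Hence, on any input,
\begin{equation}\label{eq:B}
\mbox{Algorithm B occupies at most }g_t/h+c\mbox{ stacks at time }t
\end{equation}
\cite[Lemma 1 and proof of Lemma 2]{OG}. We also use that $\omega'=\Omega(n)$ whp \cite[Lemma 5]{OG}.

\subsection{Increasing Subsequences and Typical Instances}\label{sec:LIS}

We need two published facts about $N$ uniform points in a rectangle.
\begin{itemize}
\item[(F1)] The size $\Lambda_N$ of a largest antichain satisfies $E(\Lambda_N-2\sqrt N)^2=O(N^{1/3})$~\cite{BDJ}. By symmetry, so does the size of a largest chain.
\item[(F2)] There is $\eta\in(0,1)$ such that, for $k=(\eta+o(1))\sqrt N$, whp some $k$ disjoint chains cover at least $1.9\eta N$ points. This follows from Greene's theorem~\cite{Gr}, by which the best $k$ chains cover as many points as the first $k$ rows of a Plancherel Young diagram have boxes, and from the limit shape of that diagram~\cite{LS,VK}.
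\end{itemize}
Rectangles are axis-parallel. For a rectangle $R$, let $|R|$ be its area, $N(R)$ its number of items, and $c(R)$ the size of a largest antichain among them. An antichain of size $k$ exists in $R$ with probability at most
\begin{equation}\label{eq:first}
\binom nk\frac{(B|R|)^k}{k!}\le\Big(\frac{e^2Bn|R|}{k^2}\Big)^k\enspace,
\end{equation}
and likewise for chains. Thus whp no chain or antichain has more than $3\sqrt{Bn}$ items. Items of one color that are present together form a chain, so $\chi_h\ge\omega'/(3\sqrt{Bn})=\Omega(\sqrt n)$ whp. By~(\ref{eq:B}), Algorithm B therefore has ratio $1+O(\min\{1,hn^{-1/2}\})$, which is the order in Theorem~\ref{thm:lower}(a).

\begin{lemma}\label{lem:typical}
For a bounded density there is a constant $C_0$ such that whp the following hold for all rectangles $R$ and all $t,t'\in[0,1]$.
\begin{itemize}
\item[(a)] $N(R)\le C_0(n|R|+L)$. If $f\ge\kappa$ on $T$ and $R\subseteq T$, also $N(R)\ge n|R|/C_0-C_0L$.
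\item[(b)] $c(R)\le C_0(\sqrt{n|R|}+L)$.
\item[(c)] $|g_t-g_{t'}-n(\ell(t)-\ell(t'))|\le C_0(\sqrt{n|t-t'|L}+L)$.
\end{itemize}
\end{lemma}

\begin{proof}
First let all coordinates be multiples of $1/n$ in $[0,1]$. Each inequality then fails with probability $O(n^{-5})$, by~(\ref{eq:first}) for (b) and by Bernstein's inequality for (a) and (c). For (c), note that $g_t-g_{t'}$ is a sum of $n$ independent terms in $\{-1,0,1\}$, each nonzero with probability at most $2B|t-t'|$. Take a union bound. Rounding a general rectangle inwards or outwards changes its area by $O(1/n)$. Rounding $t$ changes $n\ell(t)$ by $O(1)$ and, by (a), changes $g_t$ by $O(L)$.
\end{proof}

We call an instance with these properties \emph{typical}. The bounds are uniform, so they also apply to rectangles that an algorithm chooses adaptively.

\section{The Algorithms}\label{sec:alg}

\subsection{Filling Stacks in a Rectangle}

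A \emph{pile} is a chain that is built from the bottom up in a stack of its own. It is \emph{open} until it has received $h$ items and \emph{closed} afterwards. A closed pile is \emph{draining} while some but not all of its items have left. The \emph{top} of a pile is the departure time of the last item it received.

The procedure Merge$(X,Y,q)$ handles the items in $X\times Y$, where the time interval $X$ precedes $Y$ and $q\ge0$ is an integer. It divides $X$ into phases $0,\ldots,q$. Phase $i<q$ has length $2^{-i-1}|X|$, and phase $q$ has length $2^{-q}|X|$. In phase $i$, it divides $Y$ into $2^{q-i}$ equal \emph{strips}, so strips merge in pairs when a phase ends. An item $(x,y)$ is put on the open pile with the smallest top above $y$ among those whose top lies in the current strip of $y$. If there is none, the item opens a new pile.

\subsection{Algorithm C}

Only open and draining piles waste space. A large $q$ gives many open piles during $X$ but few draining piles during $Y$. Far from the peak there is room for many open piles, and the observed slope of the load reveals how far away the peak is. Items that both arrive and depart close to the peak receive separate treatment.

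If $h=1$ or $h>\sqrt n/L^{12}$, Algorithm C runs Algorithm B. Otherwise put
$$H=\lceil hL^5\rceil,\qquad\theta=1/L,\qquad s=L^3\max\{hn^{-1/2},n^{-1/3}\}\le L^{-9}\enspace.$$
Rules 1--4 concern the items that depart before $1-\theta$.
\begin{enumerate}
\item \emph{Blocks.} Divide $[0,1-\theta]$ online into blocks. For a block starting at $t_0$, let $\sigma=|g_{t_0}-g_{t_0-s}|/(ns)$, with $\sigma=1$ if $t_0=0$, and let $u=\max\{s,\sigma/L\}$. The block is $X=[t_0,t_0+u]$, except that $X=[t_0,1-\theta]$ if $t_0+2u>1-\theta$. It is \emph{critical} if $u=s$ and \emph{ordinary} otherwise.
\item \emph{Departure intervals.} Cut the part of $[0,1-\theta]$ after $X$ into intervals $Y$ of lengths $u,2u,4u,\ldots$ for as long as these fit, and append the remainder to the last one. There are $O(L)$ such intervals, and
\begin{equation}\label{eq:Y}
u\le|Y|\le3(t-t_0)\quad\mbox{for all }t\in Y\enspace.
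\end{equation}
\item \emph{Ordinary blocks.} Run a new copy of Algorithm B on $X\times X$. For each $Y$ run Merge$(X,Y,q)$, where $q\ge0$ is the largest integer with $2^q\le nu^2/(h^2L^6)$.
\item \emph{Critical blocks.} Run Merge$(X,Y,0)$ for each $Y$ that starts after $t_0+sL^3$. The other items of the block are called \emph{short}.
\item \emph{Late items.} On $[0,1-\theta]\times[1-\theta^2,1]$ run Merge with $q=0$, but close piles at height $h-1$. Such a closed pile is a \emph{pedestal}. It is \emph{vacant} while its last position is free. On $[0,1-\theta]\times[1-\theta,1-\theta^2]$ run Merge with $q=0$, with one exception: if more than $2H$ pedestals are vacant, an item in the upper half of this rectangle is put on one of them. Items arriving after $1-\theta$ go to a new copy of Algorithm B.
\item \emph{Short items.} If $h\ge n^{1/6}$, all short items go to one further copy of Algorithm B. Otherwise each is put on a vacant pedestal, which becomes vacant again when the item leaves. If none is vacant, the item gets a stack of its own.
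\end{enumerate}
All decisions are online, and all placements are legal because the items of a pedestal depart after anything that is put on it. Search trees for the tops and the endpoints give $O(\log n)$ amortized time per item.

\subsection{Algorithm D}

In this subsection we ignore the capacity. A color class can be more than a chain, since one interval may contain several disjoint ones. Algorithm D learns from the training items where such branchings should take place.

A \emph{fork} is a triple $(x,z,y)$ with $x<z<y$. It has the \emph{outer interval} $[x,y]$ and the \emph{halves} $[x,z]$ and $[z,y]$. Given a set of items and a set $P$ of forks, the \emph{requests} are the items and the outer intervals, and the \emph{slots} are the items and the halves.

\emph{Guided best fit} processes the requests in order of their left endpoints. A request takes, among the unused slots that contain it in their interior, the one with the smallest right endpoint, and inherits its color. If there is no such slot, the request gets a new color. It then passes its color to its own slot or, for a fork, to the two halves. Two items of one color are nested or lie in different halves of a fork, so they do not overlap.

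An \emph{up-set} is a set $U\subseteq\mathbb R^2$ that is closed under decreasing $x$ and increasing $y$, that is, under enlarging intervals. Let $\min U$ be its set of minimal points in this order, and put
$$w_U(P)=\sum_{(x,z,y)\in P}\big(1_U(x,y)-1_U(x,z)-1_U(z,y)\big)\enspace.$$

\begin{lemma}\label{lem:guided}
If all coordinates of the items $\mathcal I$ and the forks $P$ are distinct, then guided best fit uses at most $|\mathcal I\cap\min U|+w_U(P)$ colors for some up-set $U$ generated by a set of requests.
\end{lemma}

\begin{proof}
Join each request to the slots that contain it in their interior. All these slots are colored before the request is processed. We claim that guided best fit finds a maximum matching in this graph. Take a maximum matching that agrees with it for as long as possible, and let $r$ be the first request where they differ. Best fit gives $r$ some slot $a$, and the matching gives it another slot $a'$ or nothing. Reassign $a$ to $r$. If a later request held $a$, give it $a'$ or nothing, respectively. This is legal because $a'$ starts before $r$ and ends no earlier than $a$. The matching is still maximum and agrees for longer, which proves the claim.

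The number of colors is the number of unmatched requests. By the deficiency form of Hall's theorem, it equals $|Z|-|\Gamma(Z)|$ for some set $Z$ of requests with neighborhood $\Gamma(Z)$. Let $U$ be generated by $Z$. As the coordinates are distinct, $\Gamma(Z)$ contains all halves in $U$ and all items in $U\setminus\min U$. Since $|Z|$ is at most the number of items and outer intervals in $U$, the bound follows.
\end{proof}

\begin{lemma}\label{lem:extract}
Let $\mathcal J$ be a set of items of length at least $\delta$, colored with $K$ colors. One can construct a multiset $P$ of at most $\min\{K/\delta,|\mathcal J|\}$ forks in $[0,1]$, with halves of length at least $\delta$, such that $|\mathcal J\cap\min U|+w_U(P)\le K$ for every up-set $U$.
\end{lemma}

\begin{proof}
Add a root $[0,1]$ to each color class, making it a tree under inclusion. Consider a node with children $I_1,\ldots,I_k$ from left to right, where $k\ge2$. Let $z_0$ be the left endpoint of $I_1$, let $y$ be the right endpoint of $I_k$, and choose $z_j$ between $I_j$ and $I_{j+1}$. Add the forks $(z_{j-1},z_j,y)$ for $1\le j<k$. Each tree has fewer forks than leaves, and it has at most $1/\delta$ leaves.

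Count the $K$ roots as additional slots. We assign distinct slots to all requests. An only child gets its parent. At a node with $k\ge2$ children, the first outer interval gets the node, and $I_j$ gets the left half of fork $j$ for $j<k$. The right half of each fork goes to the next outer interval or, finally, to $I_k$.

A request in $U$ has its slot in $U$. That slot is not an item in $\min U$, because an item strictly contains the request assigned to it. Comparing the numbers of requests and of such slots in $U$ gives the inequality.
\end{proof}

Let $\mathcal J$ be the set of $m$ training items, and put $\delta=1/\ln\min\{m,n\}$. A \emph{random stretch} is the map $\phi(t)=t-\alpha(1-t)+\beta t$, where $\alpha$ and $\beta$ are independent and uniform on $[0,\delta]$. It acts coordinatewise on points and forks. Algorithm D proceeds as follows.
\begin{enumerate}
\item Color $\mathcal J$ optimally, with $K=\chi_\infty(\mathcal J)$ colors. Apply Lemma~\ref{lem:extract} to its items of length at least $\delta$ to get $P$.
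\item Form a set $\hat P$ of $M=\lfloor|P|\sqrt{n/m}\rfloor$ independent forks. Each is a uniform element of $P$ transformed by its own random stretch.
\item Color the arriving items of length at least $3\delta$ by guided best fit with $\hat P$.
\item Group the other items by $\lfloor x/(3\delta)\rfloor$, and run Algorithm B with unbounded capacity on each group.
\end{enumerate}
The forks are known in advance, so the algorithm is online. If a placement would exceed the actual capacity, the item is given a color of its own instead.

\section{Probabilistic Analysis}\label{sec:analysis}

\subsection{Single-Peaked Densities}\label{sec:C}

In the next three lemmas, $f$ is single-peaked, the instance is typical, and $2\le h\le\sqrt n/L^{12}$. The arguments are deterministic.

\begin{lemma}\label{lem:merge}
Suppose that $q=0$ or $2^{-q}|X||Y|\ge h^2L^6/n$. Then Merge$(X,Y,q)$ has
\begin{itemize}
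\item[(a)] at most $H$ open piles per strip, hence at most $2^qH$ during $X$ and at most $H$ afterwards;
\item[(b)] $O\big(L(2^{-q}n|X||Y|/h+H)\big)$ draining piles at any time.
\end{itemize}
For $q=0$, part (a) remains true if piles are closed at height $h-1$, or if any items in the upper half of the rectangle are withheld.
\end{lemma}

\begin{proof}
Note that $q=O(L)$. Call the product of a phase and one of its strips a \emph{cell}. Its area is $2^{-q-1}|X||Y|$ or $2^{-q}|X||Y|$. Order the open piles of a strip by increasing tops. A placement preserves this order, and a new pile comes last.

Suppose (a) first fails at time $t^*$. Up to and including $t^*$, every strip has at most $2H$ open piles. Fix a time $t\le t^*$ in a phase that starts at $x_0$, and a strip of that phase with lower end $y_0$. For a pile $S$ of this strip that is open at $t$, let $y_S$ be its top at $t$, and let $x_S$ be the later of $x_0$ and its opening time.

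Every item in $(x_S,t]\times[y_0,y_S)$ fitted on $S$ when it arrived. It therefore went to $S$ or to a pile preceding $S$, and all such piles were already open at $x_S$. So there are at most $2Hh$ of these items, and Lemma~\ref{lem:typical}(a) gives
\begin{equation}\label{eq:corner}
(t-x_S)(y_S-y_0)\le a,\qquad\mbox{where }a=C_1h^2L^5/n
\end{equation}
for a constant $C_1$. If items are withheld, use the lower half of this corner rectangle, which only doubles $C_1$.

Next let $S_1,\ldots,S_k$ be any piles of the strip that are open at $t$, in order. Let $p_k$ be the last item of $S_k$. Going backwards, let $p_j$ be the last item that $S_j$ had received when $p_{j+1}$ arrived. If $p_{j+1}$ arrived in the present phase, then $p_j$ exists, and it arrives and departs before $p_{j+1}$, because the order is preserved. Thus the $p_j$ form an antichain if they all arrived in the present phase. We use this twice.

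\emph{Piles opened in the present phase.} Sort them into $O(L)$ groups, one with $y_S-y_0\le1/n$ and the others with $y_S-y_0\in(b/2,b]$ for dyadic $b$. In a dyadic group the antichain lies in $[x_{S_1},t]\times[y_0,y_0+b]$, which has area at most $2a$ by~(\ref{eq:corner}). In the first group it lies in a rectangle of area at most $1/n$. By Lemma~\ref{lem:typical}(b), each group has $O(hL^{5/2})$ piles. The total is $O(hL^{7/2})$.

\emph{Piles inherited from the upper half of the strip, when $t$ is the end of the phase.} Here $x_S=x_0$, and the cell has area greater than $2a$. By~(\ref{eq:corner}), all these piles now have their tops in the lower half. Hence $p_k$, and inductively each $p_j$, departs in the lower half, and so it arrived in the present phase. The antichain lies in a rectangle of area at most $a$, so there are $O(hL^{5/2})$ such piles.

Let $e_i$ be the largest number of open piles in a strip at the end of phase $i$, with $e_{-1}=0$. At most $e_{i-1}$ piles are inherited from the lower half. So $e_i\le e_{i-1}+O(hL^{7/2})$ for all phases completed by time $t^*$. If $t^*$ lies in phase $i$, every strip then has at most $2e_{i-1}+O(hL^{7/2})=O(hL^{9/2})<H$ open piles. This contradiction proves (a).

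A pile closed in phase $i$ has all its departures in one strip of that phase, and it can be draining at time $t$ only if this strip contains $t$. At most $H$ piles of the strip were inherited. Each of its other closed piles consists of $h$ items of the cell. Apply Lemma~\ref{lem:typical}(a) to the cell and sum over the phases to get (b).
\end{proof}

By~(\ref{eq:Y}) and the choice of $q$, every call of Merge in Algorithm C satisfies the hypothesis of Lemma~\ref{lem:merge}.

\begin{lemma}\label{lem:blocks}
Every time $t$ in an ordinary block satisfies $|t-\tau|=\Theta(uL)$, and every time in a critical block satisfies $|t-\tau|=O(sL)$. There are $O(L^2)$ ordinary blocks and $O(L)$ critical blocks. Both endpoints of a short item lie in $W=[\tau-5sL^3,\tau+5sL^3]$.
\end{lemma}

\begin{proof}
Let $t_0>0$, so that $t_0\ge1/L>s$. Lemma~\ref{lem:typical}(c) and $ns^3\ge L^9$ give $\sigma=|\ell(t_0)-\ell(t_0-s)|/s+O(s)$. The condition on $\ell'$ then gives
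$$\kappa|t_0-\tau|-O(s)\le\sigma\le|t_0-\tau|/\kappa+O(s)\enspace.$$
An ordinary block has $\sigma=uL>sL$, a critical block has $\sigma\le sL$, and $|X|\le2u$. This proves the distance bounds. They also hold for the first block, which is ordinary with $uL=1$.

Critical blocks have length $s$, so there are $O(L)$ of them. Each ordinary block except the last contributes $\Omega(1/L)$ to $\int_{s\le|t-\tau|\le1}dt/|t-\tau|=O(L)$. Finally, a short item departs by $t_0+4sL^3$, by~(\ref{eq:Y}).
\end{proof}

\begin{lemma}\label{lem:pedestal}
Up to time $1-\theta$, at most $O(H)$ pedestals are vacant. If $h<n^{1/6}$, every short item finds a vacant pedestal.
\end{lemma}

\begin{proof}
Let $v$ be the number of vacant pedestals. It changes in steps of one. We count items with Lemma~\ref{lem:typical}(a).

Consider a time interval of length $\Delta$ on which $v>2H$. In it, $O(n\theta^2\Delta+L)$ pedestals are completed and $O(n|W|\Delta+L)$ short items depart. Meanwhile Rule 5 fills at least $\Omega(n\theta\Delta)-O(L)$ pedestals. As $\theta^2+|W|=o(\theta)$, the value of $v$ grows by at most $O(L)$. Hence $v\le2H+O(L)$ throughout.

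Now let $h<n^{1/6}$, and consider an interval of length $\Delta$ on which $v\le2H$. Only short items fill pedestals in it, and $O(n|W|\Delta+L)$ of them arrive. By Lemma~\ref{lem:merge}(a), at least $(n\theta^2\Delta/C_0-C_0L)/h-H$ pedestals are completed. Since $h|W|=O(n^{-1/6}L^6)=o(\theta^2)$, the change in $v$ is at least
$$\frac{n\theta^2\Delta}{2C_0h}-H-O(L)\enspace.$$
Suppose a short item arrives when $v=0$, and take the maximal such interval ending at that moment. If it starts with $v=2H$, then $v\ge H-O(L)>0$ at its end. Otherwise it starts at time $0$, so $\Delta\ge\tau/2$ and the displayed change is positive. Both cases are contradictions.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof (Theorem~\ref{thm:rate})]
For $h=1$, Algorithm B is optimal. For $h>\sqrt n/L^{12}$, the claims follow from~(\ref{eq:old}) and~(\ref{eq:B}). In the remaining range it suffices to prove $\chi'_h\le\omega'/h+O(hL^{12})$ for typical instances, since $\chi_h\ge\omega'/h=\Omega(n/h)$ whp.

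Fix a time $t$ and put $d=|t-\tau|$. Let $E_t$ be the number of occupied stacks minus $g_t/h$. Full stacks contribute nothing to $E_t$. A copy of Algorithm B contributes at most its value of $c$, and nothing if none of its items is present. By the preceding lemmas, the contributions are as follows.
\begin{enumerate}
\item The $O(L^3)$ calls of Merge from Rules 3 and 4 that have finished or belong to critical blocks have $O(L^3H)=O(hL^8)$ open piles in total.
\item If $t$ lies in an ordinary block, then $u=O(d/L)$ and $d\ge s$. The calls of Merge for this block have $O(L2^qH)=O(nu^2/h)=O(nd^2/(hL^2))$ open piles. Its copy of Algorithm B contributes $O(u\sqrt n+L)=O(d\sqrt n)$.
\item For an ordinary block and its interval $Y\ni t$, we have $|Y|=O(d+uL)$ by~(\ref{eq:Y}). This call has $O(hL^7|Y|/u)=O(hL^7(L+d/s))$ draining piles. The sum over all ordinary blocks is $O(hL^{10}+hL^9d/s)$.
\item If a call for a critical block has $t\in Y$, then $t-t_0\ge sL^3$ and hence $d\ge(t-t_0)/2\ge s$. So $|Y|=O(d)$ and $s=O(d/L^3)$. The $O(L)$ critical blocks have $O(L^2(nsd/h+H))=O(nd^2/(hL)+hL^7)$ draining piles.
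\item If $h\ge n^{1/6}$, the short items contribute $O(|W|\sqrt n+L)=O(hL^6)$. Otherwise they lie in full stacks.
\item For $t\le1-\theta$, the open piles and vacant pedestals of Rule 5 contribute $O(H)$. For $t>1-\theta$ we have $d=\Omega(1)$, and Rule 5 contributes $O(H+n\theta/h+\sqrt n)=O(H+nd^2/(hL)+d\sqrt n)$.
\end{enumerate}
If $d<s$, this gives $E_t=O(hL^{10})$, and we are done because $g_t\le\omega'$. If $d\ge s$, we use $h/s\le\sqrt n/L^3$ to get
$$E_t=O\Big(hL^{10}+d\sqrt nL^6+\frac{nd^2}{hL}\Big)\enspace.$$
In this case $\ell(\tau)-\ell(t)\ge\kappa d^2/2$ and $nd^3\ge L^9$, so Lemma~\ref{lem:typical}(c) gives $g_t\le\omega'-\kappa nd^2/4$. The number of occupied stacks is therefore at most
$$\frac{\omega'}h-\frac{\kappa nd^2}{8h}+O(d\sqrt nL^6)+O(hL^{10})\le\frac{\omega'}h+O(hL^{12})\enspace,$$
where the last step maximizes the quadratic in $d$.
\end{proof}

If $n$ is not given, run Algorithm C with the reciprocal $\hat n$ of the first arrival time in its place. Since $\kappa\le f\le1/\kappa$, for each $\epsilon>0$ the ratio $\hat n/n$ lies between two positive constants with probability at least $1-\epsilon$. A typical instance then satisfies Lemma~\ref{lem:typical} with $\hat n$, $(n/\hat n)\ell$ and a larger constant in place of $n$, $\ell$ and $C_0$. The deterministic analysis applies unchanged. As $\epsilon$ is arbitrary, $\chi'_h\le\chi_h+O(h\log^{13}n)$ whp.

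\subsection{Large Capacities}

Let $f$ be continuous on $T$, and let $\mathcal I$ and $\mathcal J$ be independent samples of sizes $n$ and $m$. Limits in this subsection are taken as $\min\{m,n\}\to\infty$, and we do not assume $m\le n$. Put $\rho=\delta^5$.

\begin{lemma}\label{lem:local}
For either sample, of size $N\in\{m,n\}$, whp
$$c(R)/\sqrt N=2\sqrt{|R|f(p)}+o(\rho)$$
uniformly over all open or closed rectangles $R\subseteq\{(x,y)\in T:y-x\ge\delta\}$ with sides at most $\rho$, where $p$ is the center of $R$.
\end{lemma}

\begin{proof}
Rounding $R$ inwards or outwards to a grid of mesh $1/\lceil\rho^{-2}\rceil$ keeps it in $T$ and changes $\sqrt{|R|}$ by $O(\rho^{3/2})$. So it suffices to treat $O(\rho^{-8})$ grid rectangles. The sample can be coupled to lie whp between Poisson processes of intensities $(N\pm N^{2/3})f$. On each rectangle, the smaller process contains, and the larger one is contained in, a homogeneous process of intensity $N(f(p)+o(1))$. The $o(1)$ is uniform because $f$ is uniformly continuous.

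For a homogeneous process with $\lambda=O(N)$ expected points, (F1) gives $E(c-2\sqrt\lambda)^2=O(N^{1/3})$. A deviation of $\rho^2\sqrt N$ thus has probability $O(\rho^{-4}N^{-2/3})$. Since $1/\rho\le\ln^5N$, a union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:compare}
For $h=\infty$, Algorithm D trained on $\mathcal J$ colors $\mathcal I$ whp with at most $\sqrt{n/m}\,\chi_\infty(\mathcal J)+o(\sqrt n)$ colors.
\end{lemma}

\begin{proof}
At most two groups from Step 4 are present at any time, and each lies in a rectangle of area $O(\delta^2)$. By Lemma~\ref{lem:typical}(b), they need $O(\delta\sqrt n+L)=o(\sqrt n)$ stacks. Let $\mathcal I'$ be the items of Step 3. By Lemma~\ref{lem:guided}, it suffices to bound $|\mathcal I'\cap\min U|+w_U(\hat P)$ uniformly over nonempty, finitely generated up-sets $U$. The boundary of such a set is an increasing staircase.

We may assume $K=O(\sqrt m)$, and so $M=O(\sqrt n/\delta)$. The map $(\alpha,\beta)\mapsto(\phi(x),\phi(y))$ has Jacobian $x-y$. Hence each of the three intervals of a stretched fork has density at most $\delta^{-3}$, as a point of $[-1,2]^2$.

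\emph{Sampling the forks.} Condition on $\mathcal J$, and cover $[-1,2]^2$ by a grid of mesh $\rho$. Count the outer intervals, left halves and right halves of $\hat P$ in each grid square. By the Cauchy--Schwarz inequality, the absolute deviations of these counts from their means have expected sum $O(\sqrt M/\rho)$. The sum is thus $o(\sqrt n)$ whp. A staircase meets $O(1/\rho)$ squares, whose mean counts add up to $O(M\rho\delta^{-3})=O(\delta\sqrt n)$. So whp, uniformly in $U$,
\begin{equation}\label{eq:sample}
w_U(\hat P)\le\sqrt{n/m}\;E_\phi\,w_U(\phi P)+o(\sqrt n)\enspace.
\end{equation}

\emph{Transferring an antichain.} Fix $U$ and $\phi$. Let $p_j$ be the point where the staircase meets the line $x+y=j\rho$, and let $R_j$ be the closed rectangle with corners $p_j$ and $p_{j+1}$. These rectangles cover $\min U$. For each of the $O(1/\rho)$ rectangles that meet $\mathcal I'$, put $R'_j=R_j\cap[0,1]^2$. The intervals in $R'_j$ have length at least $2\delta$. The map $\phi^{-1}$ sends $[0,1]$ into itself, moves points by $O(\delta)$, and scales lengths by $1-O(\delta)$. So Lemma~\ref{lem:local} applies to both $R'_j$ and $\phi^{-1}R'_j$, with main terms that differ by $o(\rho)$.

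Choose a largest antichain of $\mathcal J$ in the interior of each $\phi^{-1}R'_j$. Their union $A$ is an antichain of items of length at least $\delta$, and
\begin{equation}\label{eq:transfer}
|\mathcal I'\cap\min U|\le\sqrt{n/m}\,|A|+o(\sqrt n)\enspace,
\end{equation}
uniformly in $U$ and $\phi$. Draw the monotone polygonal line through $A$ and all the points $\phi^{-1}p_j$, and let $V$ be the up-set it generates. The line increases strictly in both coordinates at each point of $A$, so $A\subseteq\min V$. Lemma~\ref{lem:extract} gives $|A|+w_V(P)\le K$.

The sets $\phi V$ and $U$ agree outside $\bigcup_jR_j$, because both boundaries are monotone and pass through all the $p_j$. Hence $|A|+w_U(\phi P)\le K+b_\phi$, where $b_\phi$ counts the outer intervals and halves of $\phi P$ in $\bigcup_jR_j$. This union has area $O(\rho)$ within $[-1,2]^2$, so $E_\phi b_\phi=O(|P|\rho\delta^{-3})=O(\delta\sqrt m)$. Averaging over $\phi$ and using~(\ref{eq:sample}) and~(\ref{eq:transfer}), we obtain
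$$|\mathcal I'\cap\min U|+w_U(\hat P)\le\sqrt{n/m}\,K+o(\sqrt n)\enspace,$$
as required.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:large})]
Whp no chain has more than $3\sqrt{Bn}\le h$ items, so the capacity constrains neither the algorithm nor the optimum. Apply Lemma~\ref{lem:compare} once as stated and once with $\mathcal I$ and $\mathcal J$ exchanged. Whp,
$$\frac{\chi_\infty(\mathcal I)}{\sqrt n}\le\frac{\chi'_h}{\sqrt n}\le\frac{\chi_\infty(\mathcal J)}{\sqrt m}+o(1)\le\frac{\chi_\infty(\mathcal I)}{\sqrt n}+o(1)\enspace.$$
Since $\chi_\infty(\mathcal I)=\Omega(\sqrt n)$ whp, the ratio tends to $1$. The two normalized optima are independent, and their difference tends to $0$ in probability. Their medians therefore form a Cauchy sequence, and they are concentrated around these medians. This gives the limit of $\chi_\infty/\sqrt n$.

For the running time, keep at most $\sqrt{\ln n}$ training items, so that exhaustive search in Step 1 takes $o(n)$ time. Guided best fit has $O(n)$ requests. Each takes $O(\log n)$ amortized time if a slot is inserted into a search tree when its left endpoint is reached.
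\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both constructions use densities that are constant on the squares of a uniform grid. To make them continuous, multiply by $\psi(x)\psi(y)$, where $\psi$ is a tent of height $2$ on each grid interval. This amounts to a known increasing change of time, which affects neither the online nor the offline problem.

When $[0,1]$ is divided into equal periods, \emph{box} $(i,j)$ is the set of items that arrive in period $i$ and depart in period $j$. If a box is cut into $r\times r$ squares, then items in different squares of its increasing diagonal overlap, and items in different squares of its decreasing diagonal are nested.

\subsection{Unknown Densities}

\begin{proof}[Proof (Theorem~\ref{thm:lower}(a))]
Take ten periods and the boxes
$$G_1=(1,8),\quad G_2=(2,5),\quad G_3=(3,7),\quad G_4=(6,10),\quad G_5=(4,9)\enspace.$$
Items of $G_1$ contain those of $G_2$ and $G_3$, and items of $G_2$ are disjoint from those of $G_4$. For every other pair of distinct boxes, all items of one overlap all items of the other.

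Let $\epsilon=10^{-4}$, and choose a positive integer $r$ with $\sqrt n/h\le r\le\sqrt n$. If $h=\Omega(\sqrt n)$, take $r$ constant. Under $f^1_n$, each of $G_1,\ldots,G_4$ has mass $\epsilon/r$, spread uniformly over its $r$ increasing diagonal squares. Under $f^0_n$, this holds for $G_1$ and $G_2$, while $G_3$ and $G_4$ are empty. In both cases the remaining mass is uniform on $G_5$. The densities are at most $100$. Each diagonal square receives $\lambda=\epsilon n/r^2\in[\epsilon,\epsilon h^2]$ items in expectation.

For a box $G_i$ of positive mass with $i\le4$, let $N_i$ be its number of items, let $c_i=c(G_i)$, and let $\mu=Ec_i$. Among $N$ points, the sizes of a largest chain and a largest antichain have product at least $N$. By symmetry, $E\Lambda_N\ge\sqrt N$. For the number $N$ of items in one square, H\"older's inequality gives $E\sqrt N\ge(EN)^{3/2}(EN^2)^{-1/2}\ge\lambda/\sqrt{1+\lambda}$. Antichains add up along the diagonal, so
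\begin{equation}\label{eq:mu}
\mu\ge r\lambda/\sqrt{1+\lambda}\ge\epsilon\sqrt{n/2}\enspace.
\end{equation}
Deleting an item lowers $c_i$ by at most one, and at most $c_i$ items have this effect. The Efron--Stein inequality gives $\mathrm{Var}\,c_i\le\mu$. So whp $c_i=(1+o(1))\mu$ and $N_i=(1+o(1))r\lambda$.

For finite $h$, cutting $c_i$ chains into pieces of size at most $\lfloor h/2\rfloor$ gives at most $c_i+(N_i-c_i)/\lfloor h/2\rfloor$ pieces. By~(\ref{eq:mu}), $r\lambda\le\mu(1+\sqrt\epsilon\,h)$. The number of pieces is thus whp at most $(1+3\sqrt\epsilon+o(1))\mu\le1.04\mu$. For $h=\infty$ no cutting is needed.

Let $\chi^*$ be the optimum for $G_5$ alone. This box cannot share colors with the others. Pairing pieces of $G_1$ with pieces of $G_2$ shows that $\chi_h\le\chi^*+1.04\mu$ under $f^0_n$. Pairing $G_1$ with $G_3$ and $G_2$ with $G_4$ shows that $\chi_h\le\chi^*+2.08\mu$ under $f^1_n$.

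Let $k$ be the number of colors that the online algorithm uses on $G_1\cup G_2$. These items arrive first, so $k$ has the same distribution under both densities. If $P(k\ge1.4\mu)\ge1/2$, then $\chi'_h\ge\chi^*+1.4\mu$ with probability at least $1/2$ under $f^0_n$.

Otherwise use $f^1_n$. At least $c_1+c_2-k$ colors appear on both $G_1$ and $G_2$. None of them can appear on $G_3$ or $G_4$, and these two boxes share no color. With probability at least $1/2-o(1)$,
$$\chi'_h\ge\chi^*+(c_1+c_2-k)+c_3+c_4\ge\chi^*+2.5\mu\enspace.$$
In either case $\chi'_h-\chi_h\ge0.3\mu=\Omega(\sqrt n)$. By~(\ref{eq:B}), $\chi_h=O(n/h+\sqrt n)$ whp, and all constants are absolute.
\end{proof}

\subsection{Known Densities}

\begin{proof}[Proof (Theorem~\ref{thm:lower}(b))]
Take six periods and the boxes $G_1=(1,5)$, $G_2=(2,6)$ and $G_3=(3,4)$. Items of $G_1$ overlap those of $G_2$, and both contain those of $G_3$. All items are present at time $1/2$, so a color class has at most $h$ items.

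Let $\eta$ be as in (F2). Fix $b\in(0,1/2]$ with $4b\le\alpha_1$ and $12b\alpha_2\le1$, and let $r$ be a large constant. Give $G_3$ uniform mass $b^2$. Spread mass $\eta^2b^2/(4r)$ uniformly over the $r$ increasing diagonal squares of $G_1$. Spread the rest uniformly over the $r$ decreasing diagonal squares of $G_2$. Let $N$ and $N_2$ be the numbers of items in $G_3$ and $G_2$. By (F1), the following hold whp:
\begin{itemize}
\item $N=(b^2+o(1))n$, and all chains and antichains in $G_3$ have size at most $3b\sqrt n$;
\item $k:=c(G_1)=(\eta+o(1))\sqrt N$, and all chains in $G_1$ have size at most $b\sqrt n$;
\item $N_2\ge n/2$ and $c(G_2)\le3\sqrt{n/r}$.
\end{itemize}

\emph{Offline.} Partition $G_1$ into $k$ chains and put on them the $k$ chains of $G_3$ given by (F2). These stacks have height at most $4b\sqrt n\le h$. Partition the rest of $G_3$ into at most $3b\sqrt n$ chains, each with its own stack. Now go through a minimum chain partition of $G_2$, using its items to fill up first these latter stacks and then new ones. Move to the next stack whenever a stack is full or a chain ends. As $3b\sqrt n\,h\le n/4<N_2$, all the stacks holding the rest of $G_3$ are reached. At most $c(G_2)$ stacks in this stage are not full, so
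\begin{equation}\label{eq:off}
\chi_h\le k+\frac{N_2+N-1.9\eta N}h+3\sqrt{n/r}\enspace.
\end{equation}

\emph{Online.} Condition on everything, including the random bits of the algorithm, except the departure times in $G_3$. Rescaled to $[0,1]$, these are independent and uniform, and they are revealed one at a time. The $K\ge k$ colors used on $G_1$ are fixed before any of them is seen. Give each of these colors a \emph{level}, which is initially $1$ and later the departure time of its last item from $G_3$. Levels only drop, and the drops add up to at most $K$.

Let $\xi=\sqrt{2/N}$. If the $i$th item of $G_3$ gets one of these colors and causes the drop $\Delta_i$, put $Z_i=\max\{0,1-\Delta_i/\xi\}$. Otherwise put $Z_i=0$. Each color contributes at most $\xi/2$ to the expectation of $Z_i$ given the past. By Azuma's inequality, $\sum_iZ_i\le NK\xi/2+N^{2/3}$ whp. So the $K$ colors receive at most
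$$\sum_iZ_i+K/\xi\le K\sqrt{2N}+N^{2/3}$$
items of $G_3$, and they receive no item of $G_2$. Therefore
$$\chi'_h\ge K+\frac{N_2+N-K\sqrt{2N}-N^{2/3}}h\enspace.$$
Since $h>\sqrt{2N}$, we may replace $K$ by $k$. Subtracting~(\ref{eq:off}) and using $1.9-\sqrt2>0.4$, we get $\chi'_h-\chi_h\ge0.4\eta N/h-3\sqrt{n/r}$ whp. This is $\Omega(\sqrt n)$ if $r$ is large enough, while $\chi_h=O(\sqrt n)$.
\end{proof}

\section*{Conclusion}

For unknown single-peaked densities, an online algorithm can stay within $O(h\log^{12}n)$ stacks of the optimum. For continuous densities, training items make asymptotic optimality possible for all $h\ge3\sqrt{Bn}$. With boundedness alone and no information on the density, neither the uniform rate nor the capacity range of Olsen and Gross can be improved. Our results are asymptotic. The exponent $12$ has not been optimized, and we make no claim about instances of practical size. We leave open whether the factor $h$ in the additive bound is necessary, and whether Theorem~\ref{thm:large} extends to discontinuous densities.

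\end{document}
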